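# Selecting Mutual Signals That No Single Experiment Can Detect: Moment Knockoffs for Union Null Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoff filters for union null hypotheses combine one sign per feature from each of $K$ experiments. They lose their power when the experiments are individually too small, however strong the pooled evidence. We show that finite-sample false discovery rate (FDR) control does not force this loss. Our procedure, *moment knockoffs*, checks a whole list of features through unbiased estimates of polynomials. It controls the FDR for independent experiments with known covariate distributions and arbitrary outcome models.

Suppose that $s$ of $p$ features have strength at least $\delta$, measured by a covariance with the outcome, and that each experiment has $N$ observations. If the strengths are equal across experiments, $N\delta^2\gtrsim \log p/K+\sqrt{K/s}$ gives high power. If they have a common sign across experiments and lie in a known range $[\delta,L\delta]$, and the other features are weak on average, the second term becomes $\log K\cdot s^{-\log\gamma/\log K}$, where $\gamma=(\sqrt L+1)/(\sqrt L-1)$. Both rates can tend to zero.

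In one linear model with a known design and $p\ge s^2$, both rates are optimal among all procedures, the first when $K\le s$. Sign-based filters need $N\delta^2\gtrsim\log K$ in that model. For the second rate we also find the exact constant in an intermediate range of $K$.

## 1 Introduction

Consortia often find features by pooling many small experiments. A pooled finding does not show that the feature matters in every experiment. The simultaneous knockoffs of Dai and Zheng (2021) support that stronger conclusion with finite-sample FDR control. Their authors observed a loss of power relative to pooling, expected power to decrease with the number of experiments, and left its exact behavior open. We ask how much data is needed to obtain the pooled discoveries together with the stronger guarantee.

There are $K$ independent experiments. Experiment $k$ contains $N$ i.i.d. copies of $(Y^k,X^k)$, where $X^k$ has $p$ coordinates and a known distribution. The law of $Y^k$ given $X^k$ is arbitrary. Put
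$$\mathcal H^k=\{j: X_j^k\perp\!\!\!\perp Y^k\mid X^k_{-j}\},\qquad \mathcal H=\bigcup_{k=1}^K\mathcal H^k .$$
Features outside $\mathcal H$ are *mutual signals*. For a level $q\in(0,1)$, the selected set $\widehat S$ must satisfy
$$\mathrm{FDR}=\mathbb E\,\mathrm{FDP}(\widehat S)\le q,\qquad \mathrm{FDP}(R)=\frac{|R\cap\mathcal H|}{|R|\vee1}. \tag{1}$$

We require (1) under every outcome model, and we study power in models where pooling happens to give the right answer. The procedure must therefore rule out, from the data, that each pooled discovery is null in some experiment, possibly a different one for each feature. This turns out to be possible even when an experiment carries vanishing information about any one feature.

### 1.1 Examples

**Repeated experiments.** Suppose all experiments follow one Gaussian linear model with standard normal covariates, unit noise and $s$ coefficients of size $s^{-1/2}$. Take $p=s^2$ and $K\asymp s^{1/3}$. By Theorem 2, order $s^{2/3}\log s$ observations per experiment suffice to select all the signals with high probability, subject to (1). Each experiment then has far fewer observations than there are signals.

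**Heterogeneous populations.** Suppose the effects may differ by a fixed factor $L$, in the sense of Section 3. The guarantee (1) then costs only a constant factor over the sample size needed for pooling, as long as $K\le\exp\sqrt{\log\gamma\,\log s}$.

**Methods without a guarantee.** A list may come from intersecting selections, from an empirical Bayes model or from any other algorithm. For fixed $K$, Corollary 1 supplies (1) using a vanishing fraction of the data. A long list is retained if its fraction of null or very weak entries is below $q$ by a margin.

### 1.2 Prior work

**FDR control for mutual signals.** Building on knockoffs (Barber and Candès, 2015; Candès et al., 2018), Dai and Zheng (2021) multiply the signs from the $K$ experiments, and Li et al. (2022) require them all to be positive. The joint mirror procedure (Deng et al., 2023) requires all $K$ p-values to be below $1/2$. Filtering methods (Bogomolov and Heller, 2018; Wang et al., 2022; Tran, 2026) reduce multiplicity, but still judge a feature by its own p-values. Empirical Bayes methods (Heller and Yekutieli, 2014) borrow strength across features through a fitted model. Luo et al. (2024) conservatively estimate the FDR of an arbitrary selection method in one experiment.

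**Counting signals without locating them.** Counting is known to be easier than locating in Gaussian models (Jin, 2008). Carpentier and Verzelen (2021) obtain a logarithmic gain for sparsity testing in Gaussian linear regression. This is the one-experiment, parametric counterpart of Theorem 5. Brennan et al. (2020) treat independent statistics from a known family, and their two-spike rate is the one-experiment counterpart of our term $\sqrt{K/s}$. Kong and Valiant (2018) estimate explained variance from a sublinear sample.

We take polynomial approximation and moment-matching priors from Lepski et al. (1999) and Cai and Low (2011), and the use of Chebyshev polynomials for counting from Wu and Yang (2019). The sample split follows Wasserman and Roeder (2009). What is new here is that knockoffs make these tools valid with no outcome model, together with the resulting thresholds for union nulls as $K$ grows.

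### 1.3 Our contributions

1. We construct a procedure that satisfies (1) in finite samples for any method of proposing lists (Theorem 1).
2. We give sufficient sample sizes for equal and for comparable effects, for every known design (Theorem 2). They are optimal in a specific linear model, under the restrictions in Theorem 3.
3. For comparable effects we locate a sharp transition when $\log K\ll\log s\ll\log^2K$, under side conditions on $p$ and $\delta$ (Theorem 4).
4. In the same linear model, filters that rely only on the swap symmetry of the experiments' statistics need $N\delta^2\gtrsim\log K$ (Proposition 1).
5. For fixed $K$, we show that order $1/(\delta^2\log r)$ observations suffice to check any list of length $r$, and that this order is optimal for small $\delta$ (Theorem 5).

Section 2 describes the method and Section 3 states the results. The appendices contain all proofs.

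## 2 Methods

### 2.1 Model-X knockoffs and scores

A Model-X knockoff $\widetilde X$ satisfies $\widetilde X\perp\!\!\!\perp Y\mid X$, and the law of $(X,\widetilde X)$ is unchanged by swapping any $X_j$ with $\widetilde X_j$. We use knockoffs one observation at a time.

**Definition 1 (Score).** A *score* is a vector $\xi=\psi(Y)D\in\mathbb R^p$, where $|\psi|\le1$, $D\perp\!\!\!\perp Y\mid X$, and
$$\mathbb E[D_j\mid X_{-j}]=0\ \text{ for all } j,\qquad \mathbb E[DD^\top]\preceq I_p .$$
The *contrast* of feature $j$ in experiment $k$ is $b_j^k=\mathbb E\,\xi_j^k$.

Knockoffs provide scores for every known design. Take $D_j$ proportional to $f_j(X_j)-f_j(\widetilde X_j)$, scaled to have variance at most one. Swapping coordinate $j$ negates $D_j$ and leaves $X_{-j}$ and the other $D_l$ unchanged. Hence $D_j$ is conditionally centered, and the coordinates of $D$ are uncorrelated however correlated the features are.

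For example, take a Gaussian linear model with Gaussian knockoffs satisfying $\operatorname{Cov}(X,\widetilde X)=\Sigma-\operatorname{diag}(a)$. With $\psi=\operatorname{sign}$ and $D_j=(X_j-\widetilde X_j)/\sqrt{2a_j}$, the contrast is $\beta_j\sqrt{a_j/\pi}/\operatorname{sd}(Y)$.

For every outcome model,
$$b_j^k=0\ \text{ for } j\in\mathcal H^k,\qquad \mathbb E[\xi^k\xi^{k\top}]\preceq I_p,\qquad \sum_j (b_j^k)^2\le1. \tag{2}$$
The first statement holds because $\mathbb E[\psi(Y)\mid X]$ is then a function of $X_{-j}$. The second follows from $|\psi|\le1$, and the third follows from the second by Jensen's inequality. We write $b_j=(b_j^1,\dots,b_j^K)$ and $\bar b_j=K^{-1}\sum_kb_j^k$.

### 2.2 Moment knockoff framework

#### 2.2.1 Preliminaries

Suppose each experiment supplies $n$ i.i.d. scores. Let $U_l(x_1,\dots,x_n)$ be the average of $\prod_{i\in B}x_i$ over all subsets $B$ of size $l$, with $U_0=1$. For a polynomial $Q(y)=\sum_\alpha c_\alpha y^\alpha$ on $\mathbb R^K$ of degree at most $n$ in each variable, define
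$$\widehat Q(j)=\sum_\alpha c_\alpha\prod_{k=1}^KU_{\alpha_k}(\xi^k_{1j},\dots,\xi^k_{nj}),\qquad v_Q(y)=\sum_{\alpha\ne0}\frac{\{\partial^\alpha Q(y)/\alpha!\}^2}{\prod_k\binom n{\alpha_k}} .$$

**Definition 2 (Certificate).** A polynomial $Q$ and a closed interval $I$ form a *certificate with noise level* $\kappa$ if, for all $y\in I^K$,
$$Q(y)\ge\mathbf 1\{y_k=0\text{ for some }k\},\qquad v_Q(y)\le\kappa\{1+Q(y)\}.$$

We also use the robust mean of Appendix A.1. With parameter $u>0$ and $n$ scores, it gives an estimate $\check b_j^k$ within $w=\sqrt{2u/n}$ of $b_j^k$, except with probability $2e^{-u}$.

#### 2.2.2 Algorithm

- *Step 1: Splitting.* Reserve $n$ observations in each experiment. The rest form the *pilot* data.
- *Step 2: Proposing lists.* Use the pilot data in any way to choose finitely many nonempty lists $R\subseteq[p]$. For each list, choose $u_R>0$ and certificates $(Q_j,I_j)_{j\in R}$ with a common noise level $\kappa_R$. The *cost* of the list is
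$$c_R=\sqrt{\kappa_R/|R|}+2e^{-u_R}.$$
- *Step 3: Calculating the statistics.* On the reserved data compute $W(R)=|R|^{-1}\sum_{j\in R}\widehat Q_j(j)$. The list passes the *range check* if $[\check b_j^k-w,\check b_j^k+w]\subseteq I_j$ for all $j\in R$ and all $k$, using $u=u_R$. If every $I_j$ contains $[-1,1]$, one may skip this check and set $u_R=\infty$.
- *Step 4: Selection.* Let $\tau=q-\sum_Rc_R$. Return a longest list that passes the range check and has $W(R)\vee0\le\tau$. If there is none, return $\emptyset$.

## 3 Theoretical Results

**Theorem 1.** *For independent experiments and scores as in Definition 1, the moment knockoff procedure satisfies* (1) *for all outcome models, all sample sizes and all choices in Step 2.*

The key is a variance bound for sums over features. The scores of different features may be dependent, yet the bound has no cross terms.

**Lemma 1.** *For a fixed set $R$ and fixed polynomials $Q_j$,*
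$$\mathbb E\sum_{j\in R}\widehat Q_j(j)=\sum_{j\in R}Q_j(b_j),\qquad \operatorname{Var}\sum_{j\in R}\widehat Q_j(j)\le\sum_{j\in R}v_{Q_j}(b_j).$$

We study power on two classes. Each has a target set $S$ of $s\ge1$ mutual signals, and power means $\mathbb E|\widehat S\cap S|/s$.

- *Equal effects*, $\mathcal E(s,\delta)$. The contrasts do not depend on $k$, and $S=\{j:|\bar b_j|\ge\delta\}$.
- *Comparable effects*, $\mathcal C(s,\delta,L)$, with $L>1$. There are signs $\sigma_j$ with $\delta\le\sigma_jb_j^k\le L\delta$ for all $j\in S$ and all $k$. Every $j\notin S$ has $|\bar b_j|\le\delta/2$.

The second class allows experiment-specific signals whose average is small. For $K\ge2$ put
$$\gamma=\frac{\sqrt L+1}{\sqrt L-1},\qquad A=\frac{(\sqrt L+1)^2}4,\qquad \rho=\frac{\gamma}{eA^2\log\gamma}\,\log K\cdot s^{-\log\gamma/\log K}.$$

**Theorem 2.** *Fix $q,\eta\in(0,1)$ and $L>1$. There is $C=C(q,\eta,L)$ such that the following holds for all $p,K\ge2$, all known designs and all scores. A moment knockoff procedure has $\mathbb P(\widehat S\supseteq S)\ge1-\eta$*

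*(a) on $\mathcal E(s,\delta)$, if $N\delta^2\ge C(\log p/K+\sqrt{K/s})$;*

*(b) on $\mathcal C(s,\delta,L)$, if $N\delta^2\ge C(\log p/K+\rho)$.*

*The procedure in (a) does not use $s$ or $\delta$. The procedure in (b) uses $s$, $\delta$ and $L$.*

Our lower bounds use the following *block model*. Take $s$ disjoint blocks of $\lfloor p/s\rfloor$ features. For each observation, draw a uniform block label $J$ and independent fair signs $\epsilon_j$. Set $X_j=\sqrt s\,\epsilon_j$ in block $J$ and $X_j=0$ in the other blocks. Set $X_j=\epsilon_j$ for any leftover feature. The outcome lies in $\{\pm1\}$ and satisfies
$$\mathbb E[Y^k\mid X^k]=\beta^{k\top}X^k .$$
Here $\beta^k$ has at most one nonzero entry per block, has none elsewhere, and satisfies $\|\beta^k\|_\infty\le s^{-1/2}$. The design is isotropic. The vector $\xi=YX$ is a score with $b^k_j=\beta^k_j$, and $j\in\mathcal H^k$ exactly when $\beta_j^k=0$.

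Call a procedure *valid* if it satisfies (1) throughout this model. It may use all the raw data and know $s$, $\delta$ and $L$.

**Theorem 3.** *Fix $q,\eta\in(0,1)$ and $L>1$. There are $c,p_0>0$ such that, in the block model with $K\ge2$ and $p\ge\max(s^2,p_0)$, every valid procedure has power at most $q+\eta$*

*(a) somewhere in $\mathcal E(s,\delta)$, if $K\le s$, $s\delta^2\le1/4$ and $N\delta^2\le c(\log p/K+\sqrt{K/s})$;*

*(b) somewhere in $\mathcal C(s,\delta,L)$, if $sL^2\delta^2\le1/4$ and $N\delta^2\le c(\log p/K+\rho)$.*

Power $q$ is trivial, since one can select everything with probability $q$. The restrictions on $s\delta^2$ match, up to constants, the bound $s\delta^2\le1$ forced by (2).

The term $\log p/K$ is necessary even if the experiments are known to be identical (Lemma B4). The second term is therefore the price of the union null. It is at most of the order of the first when $K\lesssim s^{1/3}(\log p)^{2/3}$ in (a), and when $K\le\exp\sqrt{\log\gamma\log s}$ in (b).

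The constant in $\rho$ is exact in the following range.

**Theorem 4.** *Fix $q$, $L$ and $\varepsilon\in(0,1)$. Let $K\to\infty$ with $\log K=o(\log s)$, $\log s=o(\log^2K)$ and $\log p\le\sqrt K$.*

*(a) If $N\delta^2\ge(1+\varepsilon)\rho$, a moment knockoff procedure tuned to $(s,\delta,L)$ has power tending to one uniformly on $\mathcal C(s,\delta,L)$, for all known designs and scores.*

*(b) If $N\delta^2\le(1-\varepsilon)\rho$ and $s\delta^2\to0$, every valid procedure in the block model has minimum power at most $q+o(1)$ on $\mathcal C(s,\delta,L)$.*

For comparison, let $[Z^k,\widetilde Z^k]$ be Model-X knockoff statistics computed within experiment $k$. A *sign filter* is a rule based on these statistics with the following property. Whenever the $K$ vectors are independent and the law of the $k$-th is invariant under swaps within a set $\mathcal A^k$, the rule has FDR at most $q$ for the null set $\bigcup_k\mathcal A^k$. Simultaneous knockoff+ is a sign filter for every combining function, since the proof of Dai and Zheng (2021) uses only these properties.

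**Proposition 1.** *In the block model, let the first feature of each block have coefficient $\delta$ in every experiment. For any knockoffs and any statistics, every sign filter has power at most*
$$q+\exp\{-K(1-\delta^2)^N/2\}.$$

For $\delta^2\le1/4$ and $N\delta^2\le\frac12\log K$, this is at most $q+\exp(-K^{1/3}/2)$. In contrast, Theorem 2 allows $N\delta^2\to0$. Removing one coefficient of size $\delta$ changes the law of a block-model experiment by Kullback–Leibler divergence at most $N\delta^2$, so no single experiment can then detect that feature.

Finally, we drop all structure on the effects. Let $\mathrm{FDP}_\delta(R)$ be the fraction of $j\in R$ with $\min_k|b_j^k|<\delta$.

**Theorem 5.** *(a) Let $\varepsilon\in(0,q]$ and $\delta\in(0,1]$. Submit a single list $R$ of length $r\ge2$ with the certificate of Appendix A.4. If $\mathrm{FDP}_\delta(R)\le q-\varepsilon$ and*
$$n\ge\frac{C_q\,K\log^2(2K/\varepsilon)}{\delta^2\log r}, \tag{3}$$
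*where $C_q$ depends only on $q$, then $R$ is returned with probability at least $1-32/(\varepsilon^2\sqrt r)$, given the pilot data.*

*(b) For every $\eta\in(0,1)$ there is $c>0$ with the following property. Take the block model with $s=r\ge2$, and let $R$ be the known list of first features of the blocks. Suppose $\delta\le c/(\sqrt r\log r)$ and $N\le c/(\delta^2\log r)$. Then every valid procedure has $\mathbb E|\widehat S\cap R|/r\le q+\eta$ at some model with $\mathrm{FDP}_\delta(R)=0$.*

**Corollary 1.** *Fix $K$, $q$ and $\varepsilon\in(0,q]$, and let $3\le r_N\to\infty$. Apply any selection method to all but $n=\lceil N/\sqrt{\log r_N}\rceil=o(N)$ observations per experiment, obtaining a list $R$. There is a procedure that satisfies* (1) *for every $N$ and returns $R$ with probability tending to one whenever, for some constant $c>0$,*
$$\mathbb P\{|R|\ge r_N,\ \mathrm{FDP}_{c/\sqrt N}(R)\le q-\varepsilon\}\to1 .$$

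To see this, choose $\delta$ to give equality in (3) at $r=r_N$, capped at one. Then $\delta=o(N^{-1/2})$, and Theorems 1 and 5(a) apply.

## 4 Discussion

The FDP is an average over a list, and it can be bounded accurately before any of its terms can be determined. This is why the union null guarantee can cost little when there are many mutual signals.

The results have several limitations.

- The covariate distributions must be known, and a signal with zero contrast is treated as a null.
- The check accepts or rejects whole lists. Suppose many features are active in all but a few experiments and the pilot data cannot remove them. The FDR is still controlled, but the procedure may return nothing.
- The lower bounds concern one design. They rule out uniform improvements, but not improvements for particular designs.
- The gains require long lists, the regime of Theorem 4 is strongly asymptotic, and we report no numerical experiments.

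## Appendix A: Choices of the functions in Algorithm 2.2.2

Throughout, $T_m$ is the Chebyshev polynomial of the first kind. For $z\ge0$ we use
$$\sum_i\binom di\frac{z^i}{i!}\le\sum_i\frac{(dz)^i}{(i!)^2}\le e^{2\sqrt{dz}} . \tag{4}$$

### A.1 Robust means

The following estimate is in the style of Catoni (2012). Let $\phi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$.

**Lemma A1.** *Let $\xi_1,\dots,\xi_m$ be independent, with $\mathbb E\xi_i^2\le1$ and average mean $b$. Put $w=\sqrt{2u/m}$ and $\check b=(mw)^{-1}\sum_i\phi(w\xi_i)$. Then $\mathbb P(|\check b-b|>w)\le2e^{-u}$.*

*Proof.* We have $e^{\pm\phi(x)}\le1\pm x+x^2/2$. Hence $\mathbb E\,e^{\pm mw(\check b-b)}\le e^{mw^2/2}$. Apply Markov's inequality. ∎

With $n'$ pilot observations per experiment, let $\hat b_j$ be this estimate applied to all $n'K$ pilot scores of feature $j$. With probability at least $1-2pe^{-u'}$,
$$\max_j|\hat b_j-\bar b_j|\le w':=\sqrt{2u'/(n'K)} . \tag{5}$$

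### A.2 A certificate for equal effects

The second term below is a heterogeneity statistic in the manner of Cochran (1954).

**Lemma A2.** *Let $n\ge2$ and $|a|\ge t>0$. With $I=\mathbb R$, the polynomial*
$$Q(y)=2(1-\bar y/a)^2+2\sum_k(y_k-\bar y)^2/a^2$$
*is a certificate with noise level $\kappa(t)=8/(nt^2)+16K/(nt^2)^2$.*

*Proof.* If some $y_k=0$, then $Q(y)\ge2(1-\bar y/a)^2+2(\bar y/a)^2\ge1$. Write $Q(y)=(y-a\mathbf 1)^\top G(y-a\mathbf 1)$, where $0\preceq G\preceq(2/t^2)I_K$. The first-order terms of $v_Q$ sum to $\|\nabla Q\|^2/n\le8Q/(nt^2)$. The second-order terms sum to at most $4\|G\|_F^2/n^2\le16K/(nt^2)^2$. ∎

### A.3 A certificate for comparable effects

Let $z(y)=(L+1-2y)/(L-1)$. It maps $[1,L]$ onto $[-1,1]$, and
$$T_m(z(0))=\frac{\gamma^m+\gamma^{-m}}2,\qquad y=\frac{L-1}2\{z(0)-z(y)\},\qquad A=\frac{(L-1)\gamma}4. \tag{6}$$
For even $d\ge2$, put $P(y)=\{T_{d/2}(z(y))/T_{d/2}(z(0))\}^2$.

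**Lemma A3.** *Let $n>d$, $x=(n-d)\delta^2$, $w=\sqrt{2u/n}$ and $\sigma\in\{\pm1\}$. Then*
$$Q(y)=\sum_kP(\sigma y_k/\delta),\qquad I=[-L\delta-2w,\ L\delta+2w]$$
*form a certificate with noise level*
$$\kappa=\frac{K\,d!}{(A^2x)^d}\max_{1\le\lambda\le\lambda_1}\lambda^{-d}e^{4L\lambda\sqrt{dx}},\qquad\lambda_1=2+\sqrt{8u/x}. \tag{7}$$
*Moreover, $Q(y)\le4K\gamma^{-d}$ when all $\sigma y_k\in[\delta,L\delta]$.*

*Proof.* We have $P\ge0$, $P(0)=1$, and $P\le4\gamma^{-d}$ on $[1,L]$. Only the noise level remains to be checked.

Write $P(y)=\prod_{i=1}^d(y-a_i)/a_i$, with roots $a_i\in[1,L]$. Since $T_m$ has leading coefficient $2^{m-1}$, (6) gives $\prod_ia_i\ge A^d$.

For a real $y\in I/\delta$, let $\lambda=\max\{1,\operatorname{dist}(y,[1,L])/L\}$. Then $\lambda\le\lambda_1$ and $|y-a_i|\le2L\lambda$. Also $P(y)\ge\lambda^d$ when $\lambda>1$. In all cases, therefore,
$$\lambda^d/K\le1/K+P(y).$$
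The $l$-th Taylor coefficient of $P$ at $y$ is at most $A^{-d}\binom dl(2L\lambda)^{d-l}$ in absolute value, and $\delta^{2l}\binom nl\ge x^l/l!$. By (4), the contribution of one coordinate to $v_Q$ is at most
$$A^{-2d}\sum_{l=1}^d\binom dl^2(2L\lambda)^{2(d-l)}\frac{l!}{x^l}\le\frac{d!}{(A^2x)^d}\sum_{i}\binom di\frac{(4L^2\lambda^2x)^i}{i!}\le\frac{\kappa\lambda^d}K .$$
There are no mixed derivatives. Summing over the $K$ coordinates gives $v_Q\le\kappa(1+Q)$. ∎

### A.4 A certificate for arbitrary lists

Let $m$ be the least odd integer with $m\ge4/\delta$, and let $\nu=\lceil\log_4(2K/\varepsilon)\rceil$. Put
$$P(y)=\Big\{\frac{T_m(y/2)}{my/2}\Big\}^{2\nu},\qquad Q(y)=1-\prod_k\{1-P(y_k)\},\qquad I=[-1,1].$$
The degree $d=2\nu(m-1)$ of $P$ satisfies $1/\delta\le d\le12\nu/\delta$. If $n<d$, no list is submitted.

**Lemma A4.** *For $n\ge d$, this is a certificate with noise level $\exp(3Kd^2/n)$. On $I^K$ we have $Q\le1$, and $Q\le\varepsilon/2$ when $\min_k|y_k|\ge\delta$.*

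*Proof.* For odd $m$, $|T_m(\sin\theta)|=|\sin m\theta|\le m|\sin\theta|$. Thus $P(0)=1$ and $0\le P\le1$ on $[-2,2]$. Also $P\le4^{-\nu}$ for $\delta\le|y|\le2$. This proves every claim except the noise level.

Let $f=1-P$. Bernstein's growth inequality states that a polynomial of degree $d$ bounded by one on $[-2,2]$ satisfies $|f(\zeta)|\le e^{d|v|}$ at $\zeta=2\cos(\theta+iv)$. For real $|y|\le1$,
$$|\zeta-y|^2=(2\cos\theta-y\cosh v)^2+(4-y^2)\sinh^2v\ge3v^2 .$$
Hence $|f(\zeta)|\le e^{d|\zeta-y|/\sqrt3}$ for all complex $\zeta$. Cauchy's estimate on a circle of radius $\sqrt3\,l/d$ bounds the $l$-th Taylor coefficient at $y$ by $|a_l|\le\{ed/(\sqrt3\,l)\}^l$. Since $|a_0|\le1$ and $\binom nl\ge(n/l)^l$,
$$\sum_{l\ge0}\frac{a_l^2}{\binom nl}\le\sum_{l\ge0}\frac{(3d^2/n)^l}{l!}=e^{3d^2/n}.$$
Finally, $v_Q$ is at most the product of these sums over the $K$ coordinates. ∎

## Appendix B: Proofs

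Constants $c$ and $C$ may change from line to line. They depend only on the fixed parameters of the result being proved.

### B.1 Proof of Lemma 1

Expanding products gives $U_l(x)=\sum_i\binom li a^{l-i}U_i(x-a\mathbf 1)$ for any real $a$. So $\widehat Q_j(j)$ can be computed from the Taylor expansion of $Q_j$ at any point. Expanding at $b_j$,
$$\widehat Q_j(j)=\sum_\alpha a_{j\alpha}V_{j\alpha},\qquad a_{j\alpha}=\frac{\partial^\alpha Q_j(b_j)}{\alpha!},\qquad V_{j\alpha}=\prod_kU_{\alpha_k}(\xi^k_{\cdot j}-b_j^k\mathbf 1).$$
Let $\Gamma^k=\operatorname{Cov}(\xi^k)$. Independence across observations and experiments gives $\mathbb EV_{j\alpha}=0$ for $\alpha\ne0$, and
$$\mathbb E[V_{j\alpha}V_{l\alpha'}]=\mathbf 1\{\alpha=\alpha'\}\prod_k\frac{(\Gamma^k_{jl})^{\alpha_k}}{\binom n{\alpha_k}} .$$
For $\alpha\ne0$, the matrix with entries $\prod_k(\Gamma_{jl}^k)^{\alpha_k}$ is a principal submatrix of $\bigotimes_k(\Gamma^k)^{\otimes\alpha_k}$. By (2), its operator norm is at most one. The variance is therefore at most $\sum_{\alpha\ne0}\sum_ja_{j\alpha}^2/\prod_k\binom n{\alpha_k}$, as claimed. ∎

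### B.2 Proof of Theorem 1

Condition on the pilot data. If $\tau<0$, nothing is selected, so assume $\tau\ge0$. Then
$$\mathrm{FDP}(\widehat S)\le\tau+\sum_R\{\mathrm{FDP}(R)-\tau\}_+\mathbf 1\{R\text{ passes both checks}\}.$$
It suffices to bound the expectation of each summand by $c_R$. Fix $R$, and let $r=|R|$, $\kappa=\kappa_R$ and $f=\mathrm{FDP}(R)$. We may assume $f>\tau$.

If $b_j^k\notin I_j$ for some $j\in R$ and some $k$, the range check passes with probability at most $2e^{-u_R}$, by Lemma A1.

Otherwise let $\mu=\mathbb EW(R)$. By (2), Definition 2 and Lemma 1,
$$\mu\ge f,\qquad\operatorname{Var}W(R)\le V:=\kappa(1+\mu)/r .$$
Cantelli's inequality gives
$$\mathbb P\{W(R)\le\tau\}\le\frac V{V+(\mu-\tau)^2}\le\frac{\sqrt V}{2(\mu-\tau)} .$$
Since $0\le\tau<f\le\min(1,\mu)$, we have $(f-\tau)/(\mu-\tau)\le\min(1,1/\mu)$. The expected summand is thus at most $\frac12\sqrt V\min(1,1/\mu)\le\sqrt{\kappa/r}$. ∎

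### B.3 Lemmas for the upper bounds

**Lemma B1.** *Submit a single list $R$ of length $r$. If the range check is used, suppose $[b_j^k-2w,b_j^k+2w]\subseteq I_j$ for all $j\in R$ and all $k$. Suppose also that $r^{-1}\sum_{j\in R}Q_j(b_j)\le q-\Delta$ and $c_R\le\Delta/2$, where $\Delta>0$. Given the pilot data, $R$ fails to be returned with probability at most*
$$\frac{8\kappa_R}{\Delta^2r}+2rKe^{-u_R}.$$

*Proof.* We have $\tau\ge\mathbb EW(R)+\Delta/2>0$ and $\operatorname{Var}W(R)\le2\kappa_R/r$. Apply Chebyshev's inequality to $W(R)$, and Lemma A1 with a union bound to the range check. ∎

Define
$$d_0=\frac{\log K}{\log\gamma},\qquad x_t=\frac t{eA^2}\Big(\frac Ks\Big)^{1/t},\qquad\text{so that }\rho=x_{d_0}.$$

**Lemma B2.** *Suppose $|t-d_0|\le C$ and $K$ is large. Then $x_t+1/K\asymp\rho+1/K$. If $K\to\infty$ and $\log s=o(\log^2K)$, then $x_t/\rho\to1$.*

*Proof.* Directly, $|\log(x_t/\rho)|\le C(1/d_0+\log s/d_0^2)$. This proves the second claim, and the first when $\log s\le4d_0\log K$. Otherwise, since $t\le2d_0$, both $x_t$ and $\rho$ are at most $Cd_0K^{-2}\le C/K$. ∎

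Let $d$ be the least even integer with $4K\gamma^{-d}\le q/2$. Then $d_0\le d\le d_0+C$.

**Lemma B3.** *For $\varepsilon,\eta\in(0,1]$ there are $K_0$ and $h_0$ with the following property. Suppose $K\ge K_0$, $\log s\ge h_0d$, and the model lies in $\mathcal C(s,\delta,L)$. Put $n=d+\lceil(1+\varepsilon)x_d/\delta^2\rceil$ and $u=2\log(sK)$. Then $n\delta^2\le(1+2\varepsilon)x_d$. The list $S$, submitted with the signs $\sigma_j$ and the certificates of Lemma A3, is returned with probability at least $1-\eta$.*

*Proof.* By (2), $\delta^2\le1/s$. Also $x_d\ge ds^{-1/2}/(eA^2)$. As $s$ is large, $(d+1)\delta^2\le\varepsilon x_d$. This proves the bound on $n$ and shows that $x=(n-d)\delta^2$ lies in $[(1+\varepsilon)x_d,\,3x_d]$.

Let $h=\log s/d\ge h_0\ge1$. Since $K^{1/d}\le\gamma$,
$$x/d\le Ce^{-h},\qquad1\le u/d\le2h+2\log\gamma .$$
The maximum in (7) is $\exp\{d\max_\lambda F(\lambda)\}$, where $F(\lambda)=4L\lambda\sqrt{x/d}-\log\lambda$. The function $F$ is convex, so only the endpoints matter. They satisfy $F(1)\le Ce^{-h/2}$ and
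$$F(\lambda_1)\le8L\sqrt{x/d}+4L\sqrt{8u/d}-\tfrac12\log(d/x)\le C+C\sqrt h-h/2 .$$
For large $h_0$, both are at most $\frac12\log(1+\varepsilon)$. Using $d!\le e\sqrt d\,(d/e)^d$,
$$\kappa/s\le e\sqrt d\,(x_d/x)^d(1+\varepsilon)^{d/2}\le e\sqrt d\,(1+\varepsilon)^{-d/2}.$$
This tends to zero as $K\to\infty$, and so does $2sKe^{-u}$. Apply Lemma B1 with $\Delta=q/2$. ∎

### B.4 Proofs of Theorems 2, 4(a) and 5(a)

**Theorem 2(a).** Since $s\delta^2\le1$, the hypothesis implies $N\ge C$. Split each experiment into two nearly equal halves. Take $u'=\log(4p/\eta)$, so that (5) holds with probability at least $1-\eta/2$.

Let $R(t)=\{j:|\hat b_j|\ge t\}$. Call $t$ *eligible* if
$$t\ge2w'/\sqrt q\qquad\text{and}\qquad\kappa(t)\le q^2\eta\,|R(t)|/64 .$$
Submit the longest list $R(t)$ with eligible $t$, if one exists. Use Lemma A2 with $a=\hat b_j$.

Work on the event (5). For large $C$, the hypothesis gives $R(\delta/2)\supseteq S$ and makes $t=\delta/2$ eligible. So the submitted list contains $S$. Each of its entries satisfies
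$$Q_j(b_j)=2(1-\bar b_j/\hat b_j)^2\le2(w'/t)^2\le q/2 .$$
Lemma B1 with $\Delta=q/2$ bounds the conditional failure probability by $\eta/2$. ∎

**Theorem 2(b).** Use $u'=\log(4p/\eta)$ and $n'=\lceil33u'/(K\delta^2)\rceil$, so that $w'<\delta/4$. Let $R=\{j:|\hat b_j|>3\delta/4\}$. If $|R|=s$, submit $R$ with the signs $\hat\sigma_j=\operatorname{sign}\hat b_j$. On the event (5), $R=S$ and $\hat\sigma_j=\sigma_j$.

Take $K_0$ and $h_0$ from Lemma B3 with $\varepsilon=1$ and error $\eta/2$. Enlarge $K_0$ so that Lemma B2 applies. If $K\ge K_0$ and $\log s\ge h_0d$, these two lemmas show that the list is returned with probability at least $1-\eta/2$, using $n\delta^2\le C(\rho+1/K)$.

Otherwise use $Q_j\equiv0$ and $I_j=\hat\sigma_j[\delta/2,\infty)$, which is a certificate with noise level zero. Take $u=\log\{8sK/(q\eta)\}$ and $n=\lceil32u/\delta^2\rceil$. Then $2w\le\delta/2$, and Lemma B1 with $\Delta=q/2$ gives failure probability at most $\eta/2$. If $K<K_0$, then $u\le C\log p/K$. If $\log s<h_0d$, then $u\le C\log K\le C\rho$.

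Rounding is harmless because $\delta^2\le1/s\le C(\rho+1/K)$. In every case, $(n+n')\delta^2\le C(\log p/K+\rho)$. ∎

**Theorem 4(a).** Use the same pilot rule with $u'=\log(2pK)$. Here $\rho\ge K^{-o(1)}$ and eventually $s\ge K$. Hence $n'\delta^2=O(K^{-1/2})=o(\rho)$.

Since $\log s/d\to\infty$, Lemma B3 eventually applies with $\varepsilon/4$ and any fixed $\eta$. By Lemma B2, it uses $n\delta^2\le(1+\varepsilon/2+o(1))\rho$. Thus $n+n'\le N$ eventually. The procedure does not depend on $\eta$, so its power tends to one. ∎

**Theorem 5(a).** By (2), the hypothesis forces $(1-q)r\delta^2\le1$. The degree in Appendix A.4 therefore satisfies $d\ge1/\delta\ge\sqrt{1-q}\,\log r$. For suitable $C_q$, (3) gives $n\ge6(1-q)^{-1/2}Kd^2/\log r$. Hence $n\ge d$, and Lemma A4 gives $\kappa\le\sqrt r$.

The average of $Q(b_j)$ over $R$ is at most $q-\varepsilon/2$. If $r^{-1/4}\le\varepsilon/4$, apply Lemma B1 with $\Delta=\varepsilon/2$. Otherwise the claimed bound is trivial. ∎

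### B.5 Lemmas for the lower bounds

All statements in this subsection concern the block model.

**Lemma B4.** *There are $c,p_0>0$, depending on $q$ and $\eta$, with the following property. Suppose $p\ge\max(s^2,p_0)$ and $NK\delta^2\le c\log p$. Every procedure that controls the FDR for identical experiments has power at most $q+\eta$ at some model with identical experiments and one coefficient $\delta$ in each block.*

*Proof.* Let $g=\lfloor p/s\rfloor$. Draw the position of the signal uniformly and independently in each block. Choose $M>1$ with $q/(1-1/M)\le q+\eta/2$. FDR control gives $\mathbb P(|\widehat S|>Ms)\le q+\eta/2$.

Put $f=|\widehat S\cap S|\,\mathbf 1\{|\widehat S|\le Ms\}$. As a reference law, keep the same prior on positions but generate the data with $\beta=0$. The positions are then independent of $\widehat S$. When $|\widehat S|\le Ms$,
$$\mathbb E_{\rm ref}[g^f\mid\widehat S]\le\prod_{\text{blocks }B}(1+|\widehat S\cap B|)\le e^{Ms}.$$
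Otherwise $g^f=1$. Each observation has $\chi^2$ divergence $s\delta^2$ from the reference, so the total Kullback–Leibler divergence is at most $NKs\delta^2$. The Donsker–Varadhan inequality gives $\mathbb Ef\cdot\log g\le NKs\delta^2+Ms$.

The average power is thus at most $q+\eta/2+(NK\delta^2+M)/\log g$. Finally, $\log g\ge\frac13\log p$ for large $p$. ∎

Let $R$ be the set of first features of the blocks. If the set $S'$ of non-nulls is contained in $R$, then
$$\mathrm{FDP}(\widehat S)\ge|\widehat S\cap R|/s-|S'|/s . \tag{8}$$
Indeed, the left side is at least $1-|S'|/s$ when $|\widehat S|\ge s$, and at least $(|\widehat S|-|S'|)/s$ otherwise.

Let $\Lambda_0$ and $\Lambda_1$ be laws on $\{y:\sqrt s\,\delta|y|\le1\}$, and let $1\le K'\le K$. Under prior $i$, draw $\beta_j^k/\delta$ independently from $\Lambda_i$ for $j\in R$ and $k\le K'$. Set $\beta_j^k=\delta$ for $j\in R$ and $k>K'$. All other coefficients are zero.

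**Lemma B5.** *Let $y_*$ be an atom of $\Lambda_0$ with $s\delta^2y_*^2<1$. Put*
$$x=\frac{N\delta^2}{1-s\delta^2y_*^2},\qquad\Delta_l=\int(y-y_*)^l\,d(\Lambda_1-\Lambda_0),\qquad\mathcal K=\frac{sK'}{\Lambda_0\{y_*\}}\sum_{l\ge1}\frac{x^l\Delta_l^2}{l!}.$$
*Under prior $0$, every valid procedure satisfies*
$$\mathbb E|\widehat S\cap R|/s\le q+(1-\Lambda_1\{0\})^{K'}+\sqrt{\mathcal K/2}.$$

*Proof.* Under prior $1$, (8) gives this bound without the last term. By Pinsker's inequality, it suffices to show that the Kullback–Leibler divergence between the two laws of the data is at most $\mathcal K$.

Condition on the block labels. The cells indexed by a block and an experiment are then independent. In the cell of feature $j\in R$, the variables $Y\epsilon_j$ are sufficient. Given $\beta_j^k=\delta y$, they are i.i.d. signs with mean $\theta=\sqrt s\,\delta y$.

For a cell with $m$ observations, let $f_0$ and $f_1$ be the mixture laws of these signs. Let $f_*$ be their law at $y_*$, and put $\theta_*=\sqrt s\,\delta y_*$. Then $f_0\ge\Lambda_0\{y_*\}f_*$. With $\Lambda=\Lambda_1-\Lambda_0$,
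$$\sum\frac{(f_1-f_0)^2}{f_*}=\iint\Big\{1+\frac{(\theta-\theta_*)(\theta'-\theta_*)}{1-\theta_*^2}\Big\}^md\Lambda\,d\Lambda=\sum_{l\ge1}\binom ml\Big(\frac{s\delta^2}{1-\theta_*^2}\Big)^l\Delta_l^2 .$$
Bound the Kullback–Leibler divergence of each cell by its $\chi^2$ divergence, and sum over the $sK'$ cells. Since $m\sim\mathrm{Bin}(N,1/s)$, we have $\mathbb E\binom ml\le(N/s)^l/l!$. ∎

**Lemma B6.** *For $d\ge1$ there are laws $\Lambda_0$ on $[1,L]$ and $\Lambda_1$ on $\{0\}\cup[1,L]$ whose moments agree up to order $d$. With $t=d+1$, the law $\Lambda_0$ is supported on at most $t$ points, and $\omega=\Lambda_1\{0\}$ lies in $[\gamma^{-d},4\gamma^{-d}]$. For $y_*\in[1,L]$ and $l\ge t$,*
$$|\Delta_l|\le\omega A^t\binom ltL^{l-t}.$$

*Proof.* Take nodes $y_i$ with $z(y_i)=\cos(i\pi/d)$, for $0\le i\le d$. Let $\ell_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial. It has sign $(-1)^i$. Interpolating $1$ and $T_d\circ z$ gives $\sum\ell_i=1$ and $\sum|\ell_i|=T_d(z(0))$.

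Put $\omega=2/\{1+T_d(z(0))\}$, which lies in the stated range by (6). Let $\Lambda_0$ place mass $\omega\ell_i$ at $y_i$ for even $i$. Let $\Lambda_1$ place mass $\omega$ at $0$ and mass $\omega|\ell_i|$ at $y_i$ for odd $i$. Both have total mass one.

For a polynomial $f$, the integral $\int f\,d(\Lambda_1-\Lambda_0)$ is $\omega$ times the interpolation error at $0$. Hence
$$\Big|\int f\,d(\Lambda_1-\Lambda_0)\Big|\le\omega\,\frac{\sup_{[0,L]}|f^{(t)}|}{t!}\prod_iy_i .$$
Finally, $\prod_i\{z-\cos(i\pi/d)\}=2^{-d}\{T_{d+1}(z)-T_{d-1}(z)\}$. At $z=z(0)$ this is at most $(\gamma/2)^t$, so (6) gives $\prod_iy_i\le A^t$. ∎

### B.6 Proofs of Theorems 3, 4(b) and 5(b)

Put $a=\log(2/\eta)$. The models in Lemma B4 belong to both classes. So Theorem 3 follows from that lemma whenever the second term is at most a constant times $\log p/K$. In particular, we may assume that $K$ exceeds any fixed constant.

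**Theorem 3(a).** It remains to treat $K\ge2a$ and $N\delta^2\le2c\sqrt{K/s}$. Let $\omega=a/K$. Let $\Lambda_0$ be the point mass at $y_*=1$. Let $\Lambda_1$ have mass $\omega$ at $0$ and its remaining mass at $1/(1-\omega)\le2$.

Then $\Delta_1=0$ and $|\Delta_l|\le2\omega$. Since $K\le s$, we have $x\le\frac43N\delta^2\le1$ for small $c$. With $K'=K$,
$$\mathcal K\le4sK\omega^2(e^x-1-x)\le4a^2sx^2/K\le Cc^2 .$$
Also $(1-\omega)^K\le\eta/2$. Lemma B5 finishes the proof. ∎

**Theorems 3(b) and 4(b).** Apply Lemma B6 with the largest $d$ for which $\gamma^d\le K/a$. Then $a/K\le\omega\le4\gamma a/K$, and $t=d+1$ satisfies $|t-d_0|\le C$. Prior $0$ is supported on $\mathcal C(s,\delta,L)$. Take $K'=K$, and choose $y_*$ with $\Lambda_0\{y_*\}\ge1/t$.

Vandermonde's identity and (4) give
$$\sum_{l\ge t}\binom lt^2L^{2(l-t)}\frac{x^l}{l!}=\frac{x^t}{t!}\sum_{i\ge0}\binom{t+i}i\frac{(L^2x)^i}{i!}=\frac{x^t}{t!}\,e^{L^2x}\sum_i\binom ti\frac{(L^2x)^i}{i!}\le\frac{x^t}{t!}\,e^{L^2x+2L\sqrt{tx}} .$$
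Using $t!\ge(t/e)^t$ and $\omega\le C/K$, we obtain
$$\mathcal K\le Ct\Big[\frac x{x_t}\exp\big\{L^2x/t+2L\sqrt{x/t}\big\}\Big]^t,\qquad\frac{x_t}t\le Cs^{-1/t}. \tag{9}$$

For Theorem 3(b), Lemmas B2 and B4 leave only the case $x\le Cc\,x_t$. For small $c$, (9) makes $\mathcal K$ as small as desired, uniformly in $t$. Since $(1-\omega)^K\le\eta/2$, Lemma B5 gives the result.

For Theorem 4(b), we have $x=(1+o(1))N\delta^2$, $x_t/\rho\to1$ and $x_t/t\to0$. The bracket in (9) is eventually at most $1-\varepsilon/2$, so $\mathcal K\to0$. The minimum power is at most $q+\eta/2+o(1)$, and $\eta$ is arbitrary. ∎

**Theorem 5(b).** Apply Lemma B6 with $d=\lceil\log r\rceil$ and $L=(Md)^2$. Choose the constant $M\ge2$ so large that
$$\omega\ge\gamma^{-d}\ge e^{-2/(M-1)}\ge1-\eta/2 .$$
Transform both laws by $y\mapsto\pm\sqrt y$, with an independent fair sign. The new laws lie in $[-Md,Md]$ and have equal moments up to order $2d+1$. The first is supported on $\{|y|\ge1\}$ and has an atom $y_*$ of mass at least $1/(2d+2)$.

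The condition on $\delta$ gives $\sqrt r\,\delta Md\le1/2$ for small $c$. Take $K'=1$. Since $|\Delta_l|\le2(2Md)^l$ and $r\le e^d$,
$$\mathcal K\le8(d+1)e^d\sum_{l>d}(4eM^2d\,x)^l .$$
Here $dx\le Cc$. So $\mathcal K$ is as small as desired for small $c$, uniformly in $d$. Apply Lemma B5. ∎

### B.7 Proof of Proposition 1

Fix an experiment $k$. As in Spector and Fithian (2022), condition on the masked data. These consist of the outcomes, the unordered pairs of columns $\{X_j,\widetilde X_j\}$, and any auxiliary randomness in the statistics. Order each pair by a fixed rule. Let $O_j$ indicate which column is real, using a fair coin if the two coincide.

Swap invariance forces each knockoff row to have the same block label as the real row. Otherwise a single swap would produce an impossible pattern of zeros. Swap invariance also makes $O$ uniform given the unordered pairs. The likelihood of the outcomes factors over blocks, so the $O_j$ are independent given the masked data. They are fair for $j\notin R$.

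For $j\in R$, let $f$ and $\tilde f$ be the likelihoods of the outcomes in its block under the two orientations. The less likely orientation has conditional probability $\pi_j=\min(f,\tilde f)/(f+\tilde f)$. For $j\notin R$, put $\pi_j=1/2$.

We may generate $O$ as follows. Independently put each $j$ in a set $\mathcal A^k$ with probability $2\pi_j$. Toss a fair coin for $O_j$ if $j\in\mathcal A^k$, and otherwise give $O_j$ its more likely value. Given all the masked data and all the sets $\mathcal A^k$, the statistics satisfy the conditions in the definition of a sign filter. The filter therefore has FDR at most $q$ for the null set $\bigcup_k\mathcal A^k$.

Suppose the block of $j\in R$ contains $m$ observations. Given the unordered pairs, their outcomes have law $(f+\tilde f)/2$. By the Cauchy–Schwarz inequality,
$$\mathbb P(j\in\mathcal A^k)=\mathbb E\sum\min(f,\tilde f)\ge\tfrac12\mathbb E\Big(\sum\sqrt{f\tilde f}\Big)^2\ge\tfrac12\mathbb E(1-s\delta^2)^m=\tfrac12(1-\delta^2)^N .$$
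The experiments are independent. Hence $S'=R\setminus\bigcup_k\mathcal A^k$ satisfies $\mathbb E|S'|/s\le\exp\{-K(1-\delta^2)^N/2\}$. Apply (8). ∎
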